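\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{On the stability of sliced Cram\'er metrics:\\
a gain from the dimension, only at integer exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the stability of the uniformly sliced $p$-Cram\'er metric under deformations depends on the dimension $d$. Leeb bounded the distance from a function to its deformation by $2^{(p-1)/p}$ times the mean mixed norm times the maximum displacement. For integers $p\le d$, we multiply this bound by an explicit factor of order $\sqrt{p/d}$, and we prove a version in which the displacement enters pointwise. We also find the optimal local Lipschitz constant for every $d$ and every real $p\ge1$. It is a ratio of Gamma functions, of order $\sqrt{p/d}$, for integers $p\le d$, and it equals $1$ for all other $p$. The matching examples are built from occupation measures of L\'evy processes.
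\end{abstract}

\section{Introduction}

The sliced $p$-Cram\'er metric $\SC_p$ compares two functions on $\RR^d$ by projecting them onto a line, taking the $L^p$ distance between the antiderivatives of the projections, and averaging over the line's direction. For probability densities, $\SC_1$ is the sliced $1$-Wasserstein distance, and $\SC_2^2$ is a multiple of the energy distance \cite{szekely}. We ask how far a deformation of a function can move it in this metric. Directions are uniformly distributed throughout, which is the usual choice.

\subsection{Geometric deformations}

Let $f_\Phi$ be the integral-preserving deformation of $f$ by a map $\Phi$ that moves points a distance at most $\varepsilon_\infty(\Phi)$. The main theorem of Leeb \cite{leeb} gives
\begin{equation}\label{eq:leeb}
\SC_p(f,f_\Phi)\le 2^{(p-1)/p}\,\|f\|_{M^p}\,\varepsilon_\infty(\Phi),
\end{equation}
where $\|f\|_{M^p}$ is the mean mixed norm. The same paper lowers the constant for translations, dilations, planar rotations and increasing maps of the line. Analogous bounds for scale-space metrics appear in \cite{leeb2}. To our knowledge, \eqref{eq:leeb} is the best published bound of its form for general deformations.

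The proof of \eqref{eq:leeb} treats each direction separately, so it cannot exploit the fact that a unit vector has a component of size about $d^{-1/2}$ in most directions. For sliced Wasserstein distances, this fact can be used by exchanging two integrals. Mickelin, Shi, Singer and Verbeke \cite[Theorem 5.2]{mickelin} obtain the sharp factor $(p+1)^{-1/p}$ for those distances in $\RR^3$, for every $p\ge1$, and relate it to Bonnotte's comparison inequality. The argument also applies to $\SC_1$. It fails for $\SC_p$ with $p>1$, because the projections of $f$ may have their largest $L^p$ norms in the very directions in which the mass moves.

\subsection{Integer and non-integer exponents}

We show that the answer depends on whether $p$ is an integer. For integers $1\le p\le d$, define
\begin{equation}\label{eq:kappa}
\kappa_{d,p}=\left(\frac{\Gamma(\frac{p+1}{2})\,\Gamma(\frac{d-p+1}{2})}{\sqrt\pi\,\Gamma(\frac{d+1}{2})}\right)^{1/p}\le\sqrt{\frac pd}.
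\end{equation}
Theorem \ref{thm:main} multiplies the right side of \eqref{eq:leeb} by $\gamma_p\kappa_{d,p}$, where $\gamma_1=\gamma_2=1$ and $\gamma_p<1.17$. It holds for signed functions and for deformations of any size. The new factor is less than $1$ for every integer $p<d$.

Theorem \ref{thm:local} gives the best constant in the limit of small deformations. It is $\kappa_{d,p}$ for $p\in\{1,\dots,d\}$, and $1$ for every other finite $p\geq 1$. In $\RR^3$, for example, it is $1/2$ at $p=1$, it is $1/\sqrt2$ at $p=2$, and it is $1$ at all remaining exponents. So for non-integer $p$, the constant in \eqref{eq:leeb} is within a factor of $2$ of optimal in every dimension.

The upper bounds start from the intervals swept out by the projected mass, as in \cite{leeb}. We combine these with the Blaschke--Petkantschin formula, which Drury \cite{drury} applied to integer powers of $k$-plane transforms. The lower bounds use two other classical tools: Kac's moment formula \cite{fitzsimmons}, and the approximation of intersection bodies by radial sums of ellipsoids, due to Goodey and Weil \cite{goodey}. The existence of such examples was suggested by Falconer's sets with prescribed projections \cite{falconer}. The special role of the integers is reminiscent of the Hardy--Littlewood majorant problem \cite{green}.

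\subsection{Notation and conventions}

We write $\sigma$ for the uniform probability measure on a unit sphere, $|x|$ for the Euclidean norm, and $a_+=\max(a,0)$. A function in $L^p(A)$ is extended by zero outside $A$. The letter $Z$ denotes a standard Gaussian vector in $\RR^d$, and $N$ a standard Gaussian scalar. We set $S_k=\int_0^\pi\sin^k\theta\,d\theta$. The exponent $p$ is always finite.

For $\xi\ne0$, $\calP_\xi f$ is the density of the push-forward of $f(x)\,dx$ under $x\mapsto\ip{\xi}{x}$. For a unit vector $u$, $\calP_uf(t)$ is thus the integral of $f$ over the hyperplane $\ip ux=t$. The Volterra operator is $\calV h(t)=\int_{-\infty}^th$.

\subsection{Outline of the remainder of the paper}

\begin{enumerate}
\item Section \ref{sec:background} recalls the definitions and the bounds from \cite{leeb}, and expresses the mean mixed norm as a multilinear integral.
\item Section \ref{sec:growth} states the main results, Theorems \ref{thm:main} and \ref{thm:local}, and proves the upper bounds.
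\item Section \ref{sec:lower} constructs the functions that give the lower bounds.
\item Section \ref{sec:details} proves a trigonometric inequality and estimates the constants.
\item Section \ref{sec:conclusion} summarizes the results and lists what remains open.
\end{enumerate}

\section{Background and preliminary results}\label{sec:background}

\subsection{Deformations, norms and metrics}

A \emph{deformation} is a $C^1$ bijection $\Phi:B\to A$ between non-empty bounded open subsets of $\RR^d$. For $f\in L^p(A)$, let $f_\Phi=(f\circ\Phi)\,|\det\nabla\Phi|$. This is the push-forward of $f$ under $x\mapsto x+v(x)$, where $v(x)=\Phi^{-1}(x)-x$. The pointwise, maximum and mean displacements are
\[
\delta_\Phi(x)=|v(x)|,\qquad \varepsilon_\infty(\Phi)=\sup_A\delta_\Phi,\qquad
\varepsilon_p(\Phi)=\left(\int\sup_{x\in A}|\ip{v(x)}u|^p\,d\sigma(u)\right)^{1/p}.
\]
The mean mixed norm, and the sliced Cram\'er distance between functions with equal integrals, are given by
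\[
\|f\|_{M^p}^p=\int\|\calP_u(|f|)\|_{L^p}^p\,d\sigma(u),\qquad
\SC_p(f,g)^p=\int\|\calV\calP_u(f-g)\|_{L^p}^p\,d\sigma(u).
\]
The larger norm $\|f\|_{M^{p,\infty}}=\operatorname{ess\,sup}_u\|\calP_u(|f|)\|_{L^p}$ is finite for $f\in L^p(A)$, by H\"older's inequality. For all $p\ge1$ and $f\in L^p(A)$, Theorem 3.1 of \cite{leeb} gives \eqref{eq:leeb} and
\begin{equation}\label{eq:leeb2}
\SC_p(f,f_\Phi)\le 2^{(p-1)/p}\,\|f\|_{M^{p,\infty}}\,\varepsilon_p(\Phi).
\end{equation}

\subsection{The constants}

Let
\[
\mu_{n,p}^p=\int_{\Sph^{n-1}}|u_1|^p\,d\sigma(u)=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+p}2)}.
\]
Since $\EE|Z|^s=2^{s/2}\Gamma(\frac{d+s}2)/\Gamma(\frac d2)$ for $s>-d$, the constant \eqref{eq:kappa} satisfies
\begin{equation}\label{eq:kappa2}
\kappa_{d,p}^p=\mu_{d-p+1,p}^p=\frac{\EE|N|^p\;\EE|Z|^{1-p}}{\EE|Z|}.
\end{equation}
Set $\gamma_1=1$, and $\gamma_p^p=p\,(1-1/p)^p\,S_{p-1}$ for integers $p\ge2$. Then $\gamma_2=1$ and $\gamma_p\to1$ as $p\to\infty$. The next lemma is proved in Section \ref{sec:details}.

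\begin{lem}\label{lem:constants}
For integers $n,p\ge1$,
\[
\sqrt{\frac{p}{e(n+p)}}\le\mu_{n,p}\le\sqrt{\frac p{n+p-1}}.
\]
In particular, $\sqrt{p/(e(d+1))}\le\kappa_{d,p}\le\sqrt{p/d}$. Moreover $\gamma_p<1.17$, and $(\gamma_p\kappa_{d,p})^p<2/e$ when $p<d$.
\end{lem}

\subsection{Mean mixed norms with integer exponent}\label{sec:kernel}

Let $p\le d$ be a positive integer. The length and direction of $Z$ are independent, so rescaling gives
\begin{equation}\label{eq:gauss}
\EE\|\calP_Z(|f|)\|_{L^p}^p=\EE|Z|^{1-p}\,\|f\|_{M^p}^p,\qquad
\EE\|\calV\calP_Z(f-g)\|_{L^p}^p=\EE|Z|\;\SC_p(f,g)^p.
\end{equation}

Almost every tuple $\bx=(x_1,\dots,x_p)$ of points of $\RR^d$ is affinely independent. For such a tuple, let $V$ be the $(p-1)$-dimensional span of the differences $x_i-x_j$. Write $\xi=\xi'+\xi''$ for the decomposition of a vector along $V$ and $V^\perp$. The width
\[
w(\xi)=\max_i\ip\xi{x_i}-\min_i\ip\xi{x_i}
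\]
depends only on $\xi'$, and is a norm on $V$. Define
\[
K(\bx)=(2\pi)^{-(p-1)/2}\int_V(1-w(z))_+\,dz,
\]
with $K=1$ when $p=1$.

The equations $s_i=t-\ip z{x_i}$ define a linear bijection $(t,z)\mapsto s$ from $\RR\times V$ onto $\RR^p$. Let $z(s)$ be the second component of its inverse. The preimage of $[0,1]^p$ has volume $\int_V(1-w)_+$, which identifies the Jacobian. Also, $\ip{Z''}{x_i}$ does not depend on $i$, so it can be absorbed into $t$. Hence, for measurable $F\ge0$,
\begin{equation}\label{eq:change}
\EE\int_\RR F\big((t-\ip Z{x_i})_{i\le p},\,Z\big)\,dt
=K(\bx)\int_{\RR^p}e^{-|z(s)|^2/2}\;\EE F\big(s,\,z(s)+Z''\big)\,ds.
\end{equation}

The following is the Blaschke--Petkantschin formula in the normalization we need; compare \cite{drury}.

\begin{lem}\label{lem:bp}
For non-negative $h\in L^p(A)$,
\[
\int K(\bx)\prod_{i=1}^ph(x_i)\,d\bx=\EE|Z|^{1-p}\,\|h\|_{M^p}^p.
\]
\end{lem}

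\begin{proof}
Take $F=\epsilon^{-p}\one_{[0,\epsilon]^p}(s)$ in \eqref{eq:change} and integrate against $\prod h(x_i)$. This gives
\[
\EE\big\|\calP_Zh*\epsilon^{-1}\one_{[0,\epsilon]}\big\|_{L^p}^p
=\int K(\bx)\prod_ih(x_i)\int_{[0,1]^p}e^{-\epsilon^2|z(s)|^2/2}\,ds\,d\bx.
\]
Let $\epsilon\to0$. The left side tends to $\EE\|\calP_Zh\|_{L^p}^p$ by Young's inequality and dominated convergence. Monotone convergence applies on the right. Now use \eqref{eq:gauss}.
\end{proof}

\section{Growth under deformations}\label{sec:growth}

\subsection{Main results}

Our first theorem holds for deformations of arbitrary size.

\begin{thm}\label{thm:main}
Let $1\le p\le d$ be an integer, let $\Phi:B\to A$ be a deformation, and let $f\in L^p(A)$. Then
\begin{equation}\label{eq:main1}
\SC_p(f,f_\Phi)\le\gamma_p\kappa_{d,p}\cdot2^{(p-1)/p}\,\|f\|_{M^p}\,\varepsilon_\infty(\Phi)
\end{equation}
and
\begin{equation}\label{eq:main2}
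\SC_p(f,f_\Phi)\le\pi\kappa_{d,p}\,\|\delta_\Phi f\|_{M^p}.
\end{equation}
If $f\ge0$, then
\begin{equation}\label{eq:main3}
\SC_p(f,f_\Phi)\le\gamma_p\kappa_{d,p}\,\|f\|_{M^p}\,\varepsilon_\infty(\Phi).
\end{equation}
\end{thm}

To describe small deformations, define the local Lipschitz constant
\[
\Lip_p(f)=\lim_{\epsilon\to0}\ \sup_{0<\varepsilon_\infty(\Phi)\le\epsilon}\frac{\SC_p(f,f_\Phi)}{\varepsilon_\infty(\Phi)}.
\]

\begin{thm}\label{thm:local}
For every $d\ge1$ and every real $p\ge1$,
\[
\sup_f\frac{\Lip_p(f)}{\|f\|_{M^p}}=
\begin{cases}
\kappa_{d,p},&\text{if }p\in\{1,\dots,d\},\\
1,&\text{otherwise},
\end{cases}
\]
where $f$ ranges over the non-zero, compactly supported functions in $L^p(\RR^d)$. The value is unchanged if only smooth non-negative functions and translations are allowed.
\end{thm}

We make some comments and derive two corollaries before turning to the proofs.

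\begin{rmk}
By Theorem \ref{thm:local}, none of the constants in Theorem \ref{thm:main} can be taken below $\kappa_{d,p}$. Those in \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:main3} are therefore optimal within factors of $2.34$, $\pi$ and $1.17$, uniformly in $d$ and $p$. The case $p=1$ is the elementary bound mentioned in the introduction; the new cases are $p\ge2$.
\end{rmk}

\begin{rmk}
For the energy distance, $\gamma_2\kappa_{d,2}=(d-1)^{-1/2}$. So for $d\ge2$, the constant $\sqrt2$ in \eqref{eq:leeb} becomes $\sqrt{2/(d-1)}$. For $f\ge0$ it becomes $1/\sqrt{d-1}$, which is exactly optimal.
\end{rmk}

\begin{rmk}
In \eqref{eq:main2}, a large displacement is charged only according to the part of $f$ that it moves. Both \eqref{eq:leeb} and \eqref{eq:leeb2} instead take a supremum over all of $A$.
\end{rmk}

\begin{rmk}
The bounds of \cite{leeb} allow any distribution of directions, and no gain from the dimension is possible in that generality. If all the weight is on one direction, and $f\ge0$ is translated a distance $\epsilon\to0$ along it, then the distance is asymptotic to $\epsilon$ times the corresponding mixed norm.
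\end{rmk}

Of the two bounds \eqref{eq:leeb} and \eqref{eq:leeb2}, the first has the smaller norm and the second the smaller displacement. The two advantages can be combined with a dimension-free constant precisely when $p$ is an integer.

\begin{cor}\label{cor:hybrid}
For every integer $p\ge1$ and every $d\ge1$,
\[
\SC_p(f,f_\Phi)\le6\,\|f\|_{M^p}\,\varepsilon_p(\Phi).
\]
For non-integer $p>1$, the constant in any such inequality is at least $\sqrt{d/\lceil p\rceil}$.
\end{cor}

\begin{proof}
Moving the supremum outside the integral gives $\varepsilon_p(\Phi)\ge\mu_{d,p}\,\varepsilon_\infty(\Phi)$, as in \cite[Proposition 2.1]{leeb}, with equality for translations. For integers $p\le d$, Lemma \ref{lem:constants} gives $\kappa_{d,p}\le\sqrt{2e}\,\mu_{d,p}$. We apply \eqref{eq:main1} and note that $2\cdot1.17\cdot\sqrt{2e}<6$. For integers $p>d$, we have $1\le\sqrt{2e}\,\mu_{d,p}$, and we apply \eqref{eq:leeb}. For non-integer $p$, Theorem \ref{thm:local} for translations forces the constant to be at least $1/\mu_{d,p}\ge1/\mu_{d,\lceil p\rceil}\ge\sqrt{d/\lceil p\rceil}$.
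\end{proof}

The improvement passes to tomographic projections; compare \cite[Corollary 3.2]{leeb}.

\begin{cor}\label{cor:proj}
Let $p\le d\le D$ be positive integers, let $\Phi:B\to A$ be a deformation in $\RR^D$, and let $f\in L^p(A)$. Let $\calQ$ integrate out the last $D-d$ coordinates. Then \eqref{eq:main1}--\eqref{eq:main3} hold for $\SC_p(\calQ f,\calQ f_\Phi)$, with $\calQ(|f|)$ and $\calQ(\delta_\Phi|f|)$ in place of $f$ and $\delta_\Phi f$ on the right sides.
\end{cor}

\subsection{Proofs of the upper bounds}

Theorem \ref{thm:main} and Corollary \ref{cor:proj} follow from a bound on the measure of the set of hyperplanes that meet $p$ given segments.

\begin{lem}\label{lem:segments}
Let $1\le p\le d$, let $x_1,\dots,x_p\in\RR^d$ be affinely independent, and let $|v_1|,\dots,|v_p|\le\epsilon$. Let $I_i$ be the closed interval with endpoints $\ip Z{x_i}$ and $\ip Z{x_i+v_i}$, and put
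\[
T=\EE\,|I_1\cap\dots\cap I_p|,\qquad
T_+=2\,\EE\Big(\min_i\ip Z{x_i+v_i}-\max_i\ip Z{x_i}\Big)_+.
\]
With $\Lambda=K(\bx)\,\EE|N|^p$, we have:
\begin{enumerate}
\item[(a)] $T\le2^{p-1}\gamma_p^p\epsilon^p\Lambda$ and $T_+\le\gamma_p^p\epsilon^p\Lambda$;
\item[(b)] $T\le\pi^p|v_1|\cdots|v_p|\,\Lambda$;
\item[(c)] $T\le(1+o(1))\,\epsilon^p\Lambda$ as $\epsilon\to0$ with $\bx$ fixed, uniformly in the $v_i$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:proj}]
Since $f_\Phi$ is a push-forward, we have $\calV\calP_\xi(f-f_\Phi)=m_+-m_-$, where
\begin{equation}\label{eq:crossing}
m_+(t)=\int_{\ip\xi x\le t<\ip\xi{x+v(x)}}f(x)\,dx,\qquad
m_-(t)=\int_{\ip\xi{x+v(x)}\le t<\ip\xi x}f(x)\,dx.
\end{equation}
Take $\xi=Z$. Then $|m_+-m_-|$ is at most the integral of $|f|$ over those $x$ for which $t$ lies between $\ip Zx$ and $\ip Z{x+v(x)}$. Write the $p$-th power as a $p$-fold integral, integrate in $t$, and take expectations. By \eqref{eq:gauss},
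\begin{equation}\label{eq:expand}
\EE|Z|\;\SC_p(f,f_\Phi)^p\le\int T\,\prod_i|f(x_i)|\,d\bx,
\end{equation}
where $T$ is formed with $v_i=v(x_i)$.

If $f\ge0$, then $|m_+-m_-|^p\le m_+^p+m_-^p$. Each of $\EE\int m_\pm^p\,dt$ equals $\frac12\int T_+\prod f(x_i)\,d\bx$, by the symmetry of $Z$. So in this case \eqref{eq:expand} holds with $T_+$ in place of $T$. Parts (a) and (b) of Lemma \ref{lem:segments}, followed by Lemma \ref{lem:bp} and \eqref{eq:kappa2}, give the three bounds of the theorem.

For the corollary, let $\Pi:\RR^D\to\RR^d$ be the coordinate projection. The same calculation gives \eqref{eq:expand} for $\SC_p(\calQ f,\calQ f_\Phi)$, with $T$ or $T_+$ formed from $\Pi x_i$ and $\Pi v(x_i)$. We conclude as before, using $|\Pi v|\le\delta_\Phi$ and
\[
\int K(\Pi x_1,\dots,\Pi x_p)\prod_ih(x_i)\,d\bx=\int K(\mathbf y)\prod_i\calQ h(y_i)\,d\mathbf y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:segments}]
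If $p=1$, then $T=T_+=|v_1|\,\EE|N|$. Assume $p\ge2$, and use the notation of Section \ref{sec:kernel}. For $z\in V$, let $i(z)$ be the first index minimizing $\ip z{x_i}$. It depends only on the direction of $z$.

\paragraph{Step 1.} We show that for every $\lambda>0$,
\begin{equation}\label{eq:ray}
U(\lambda):=2\,\EE\big(\ip Z{v_{i(Z')}}-\lambda w(Z')\big)_+\le\lambda^{1-p}\gamma_p^p\epsilon^p\Lambda.
\end{equation}
Write $Z'=r\omega$, with $\omega$ on the unit sphere of $V$. Let $d\omega$ be surface measure there (counting measure if $p=2$). For fixed $\omega$, set $a=\ip\omega{v_{i(\omega)}}$ and $b=|v_{i(\omega)}''|$, so that $a^2+b^2\le\epsilon^2$. Given $Z'$, the variable $\ip Z{v_{i(Z')}}$ has the law of $ar+bN$. Thus
\[
U(\lambda)=\frac2{(2\pi)^{p/2}}\int d\omega\int_0^\infty\!\!\int_\RR r^{p-2}e^{-(r^2+y^2)/2}\big((a-\lambda w(\omega))r+by\big)_+\,dy\,dr.
\]
Put $(r,y)=(\varrho\sin\theta,\varrho\cos\theta)$ and integrate in $\varrho$. By Lemma \ref{lem:trig} below,
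\begin{align*}
U(\lambda)&=\frac{\EE|N|^p}{(2\pi)^{(p-1)/2}}\int d\omega\int_0^\pi\sin^{p-2}\theta\,\big((a-\lambda w(\omega))\sin\theta+b\cos\theta\big)_+\,d\theta\\
&\le\lambda^{1-p}\gamma_p^p\epsilon^p\,\frac{\EE|N|^p}{(2\pi)^{(p-1)/2}}\int\frac{w(\omega)^{1-p}}{p(p-1)}\,d\omega.
\end{align*}
The last integral is $\int_V(1-w)_+$ written in polar coordinates. This proves \eqref{eq:ray}.

\paragraph{Step 2.} We prove (a). Bounding the minimum in $T_+$ by the term with index $i(Z')$ gives $T_+\le U(1)$.

Next, let $c$ be the midpoint of $\min_i\ip Z{x_i}$ and $\max_i\ip Z{x_i}$. The part of $I_{i(Z')}$ to the right of $c$ has length $(\ip Z{v_{i(Z')}}-w(Z')/2)_+$. The length of the part of $I_{i(-Z')}$ to the left of $c$ is the same expression evaluated at $-Z$. These two parts cover $\bigcap I_i$, apart from the point $c$. Hence $T\le U(1/2)$, and (a) follows from \eqref{eq:ray}.

\paragraph{Step 3.} We prove (b). We may assume that no $v_i$ is zero. By \eqref{eq:change},
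\begin{equation}\label{eq:T}
T=K(\bx)\int_{\RR^p}e^{-|z(s)|^2/2}\;\Prob\big\{s_i\text{ lies between }0\text{ and }\ip{z(s)+Z''}{v_i}\text{ for all }i\big\}\,ds.
\end{equation}
Fix $s\ne0$ and write $z=z(s)$. Let $m=m(s)=\max_i|s_i|/|v_i|$, attained at $j$, and let $\nu=\operatorname{sign}(s_j)v_j/|v_j|$. The event in \eqref{eq:T} implies $\ip{z+Z''}\nu\ge m$. By Markov's inequality for $\exp(m\ip{z+Z''}\nu)$, the integrand is at most
\[
\exp\Big(-\tfrac12|z|^2+m\ip z{\nu'}+\tfrac12m^2|\nu''|^2-m^2\Big)\le e^{-m^2/2}=\Prob\{R\ge m\},
\]
where $R$ is the length of a standard Gaussian vector in $\RR^2$. The set $\{s:m(s)\le R\}$ has volume $(2R)^p\prod|v_i|$. Therefore $T\le K(\bx)\,2^p\,\EE R^p\prod|v_i|$. Finally, $\EE|N|^p=\mu_{2,p}^p\,\EE R^p\ge(2/\pi)^p\,\EE R^p$.

\paragraph{Step 4.} We prove (c). On the event in \eqref{eq:T}, we have $w(z)=\max s_i-\min s_i\le2\epsilon|z+Z''|$. Since $w$ is a norm on $V$, for small $\epsilon$ this implies $|z|\le C\epsilon|Z''|$, where $C=C(\bx)$. So, given $Z''$, each $s_i$ is confined to a fixed interval of length $|\ip{Z''}{v_i}|+2C\epsilon^2|Z''|$. Integrating in $s$ first and applying H\"older's inequality gives
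\[
T\le K(\bx)\,\epsilon^p\Big((\EE|N|^p)^{1/p}+2C\epsilon\,(\EE|Z|^p)^{1/p}\Big)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:local}]
Let $p\in\{1,\dots,d\}$, and take deformations $\Phi_n$ with $\epsilon_n=\varepsilon_\infty(\Phi_n)\to0$. Divide \eqref{eq:expand} by $\epsilon_n^p$. Lemma \ref{lem:segments}(a) and Lemma \ref{lem:bp} provide an integrable majorant. The reverse Fatou lemma and Lemma \ref{lem:segments}(c) then give $\Lip_p(f)\le\kappa_{d,p}\|f\|_{M^p}$.

Now let $p\ge1$ be arbitrary. For non-negative $k\in L^p(\RR)$, let $A_\epsilon k(t)$ be the larger of the averages of $k$ over $[t-\epsilon,t]$ and $[t,t+\epsilon]$. Then $\|A_\epsilon k\|_{L^p}\le2\|k\|_{L^p}$, and $A_\epsilon k\to k$ in $L^p$ as $\epsilon\to0$. Apply \eqref{eq:crossing} separately to the positive and negative parts $f_\pm$ of $f$, using $|m_+-m_-|\le\max(m_+,m_-)$ for each. With $\epsilon=\varepsilon_\infty(\Phi)$, we get
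\[
|\calV\calP_u(f-f_\Phi)|\le\epsilon\,\big(A_\epsilon\calP_uf_++A_\epsilon\calP_uf_-\big).
\]
The sum in parentheses tends to $\calP_u(|f|)$ in $L^p$. Dominated convergence in $u$ gives $\Lip_p(f)\le\|f\|_{M^p}$.
\end{proof}

\section{Optimality of the constants}\label{sec:lower}

This section measures how strongly the $L^p$ norms of the projections of a function can concentrate near one axis. The induction requires exponents below $1$, so we allow all $p>0$. Fix $\alpha>0$, and define
\[
R_pf(u)=\int_\RR\big(\calP_uf(t)\big)^p\,dt,\qquad
\Omega(d,p)=\sup_f\frac{\int|u_1|^\alpha R_pf(u)\,d\sigma(u)}{\int R_pf(u)\,d\sigma(u)},
\]
where $f$ ranges over the non-zero, non-negative functions in $C_c^\infty(\RR^d)$.

\begin{thm}\label{thm:omega}
If $p\in\{1,\dots,d\}$, then $\Omega(d,p)\ge\mu_{d-p+1,\alpha}^\alpha$. For every other $p>0$, $\Omega(d,p)=1$.
\end{thm}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:local}]
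Let $f\in C_c^\infty$ be non-negative, and let $f_\Phi$ be its translate by $(\epsilon,0,\dots,0)$. Then $\calV\calP_u(f-f_\Phi)(t)=\int_{t-\epsilon u_1}^t\calP_uf$. Hence $\SC_p(f,f_\Phi)^p/\epsilon^p\to\int|u_1|^pR_pf\,d\sigma$ as $\epsilon\to0$. Apply Theorem \ref{thm:omega} with $\alpha=p$, and use \eqref{eq:kappa2}.
\end{proof}

For given $d$ and $p$, call a positive continuous function $\rho$ on $\Sph^{d-1}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int\big(\Omega(d,p)-|u_1|^\alpha\big)\,\rho(u)^{p-1}\,d\sigma(u)\ge0.
\end{equation}
Positive multiples of admissible functions are admissible, and so are strictly positive uniform limits. Theorem \ref{thm:omega} is a consequence of the following result.

\begin{prop}\label{prop:adm}
Let $d\ge2$, $p>0$ and $c>0$, and let $G\ge0$ be continuous and compactly supported on $\RR^d$. Then $\rho(u)=c+\calP_uG(0)$ is admissible.
\end{prop}

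\begin{proof}[Proof of Theorem \ref{thm:omega}]
Clearly $\Omega\le1$ and $\Omega(1,p)=1$. Also $\Omega(d,1)=\mu_{d,\alpha}^\alpha$, because $R_1f$ is constant.

\paragraph{Step 1.} We show that $\Omega(d,p)=1$ for $d\ge2$ and $0<p<1$. For $0<\delta<1$, take $G(z)=(|z_1|-\delta|z|)_+(1-|z|)_+$. The maximum of $|z_1|$ over unit vectors $z\perp u$ is $\sqrt{1-u_1^2}$. So $\calP_uG(0)$ vanishes exactly on the set $\{u_1^2\ge1-\delta^2\}$, which has positive measure. As $c\to0$, the function $(\rho/c)^{p-1}$ converges boundedly to the indicator of this set. Thus \eqref{eq:adm} gives $\Omega(d,p)\ge(1-\delta^2)^{\alpha/2}$. Let $\delta\to0$.

\paragraph{Step 2.} We show that
\begin{equation}\label{eq:descent}
\Omega(d,p)\ge\Omega(d-1,p-1)\qquad\text{for }d\ge2,\ p>1.
\end{equation}
Let $h\in C_c^\infty(\RR^{d-1})$ be non-negative. Choose a continuous $\chi\ge0$, supported in $[1,2]$, with $\int\chi(s)s^{d-2}ds=1$. Set $G(y,s)=\chi(s)h(y/s)$ for $(y,s)\in\RR^{d-1}\times[1,2]$, and $G=0$ elsewhere. Parametrize the sphere, less its two poles, by
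\[
u=\frac{(\omega,-t)}{\sqrt{1+t^2}},\qquad\omega\in\Sph^{d-2},\ t\in\RR.
\]
Then $d\sigma(u)$ is a constant multiple of $(1+t^2)^{-d/2}\,dt\,d\sigma(\omega)$. The hyperplane $u^\perp$ consists of the points $(st\omega+y,s)$ with $y\perp\omega$, and has area element $\sqrt{1+t^2}\,dy\,ds$. Therefore
\[
\calP_uG(0)=\sqrt{1+t^2}\;\calP_\omega h(t).
\]
Letting $c\to0$ in \eqref{eq:adm} gives
\[
\int_{\Sph^{d-2}}\int_\RR\Big(\Omega(d,p)-\frac{|\omega_1|^\alpha}{(1+t^2)^{\alpha/2}}\Big)(1+t^2)^{(p-1-d)/2}\big(\calP_\omega h(t)\big)^{p-1}\,dt\,d\sigma(\omega)\ge0.
\]
Replace $h$ by $h(\cdot/\delta)$ and rescale $t$. Up to a positive factor, this replaces each $1+t^2$ by $1+\delta^2t^2$. As $\delta\to0$, we obtain $\int(\Omega(d,p)-|\omega_1|^\alpha)R_{p-1}h\,d\sigma\ge0$. Since $h$ is arbitrary, \eqref{eq:descent} follows.

\paragraph{Step 3.} Apply \eqref{eq:descent} as many times as possible. If $p\in\{1,\dots,d\}$, we stop at the pair $(d-p+1,1)$. Otherwise we stop in dimension $1$ or at an exponent in $(0,1)$, and in both cases $\Omega=1$ there.
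\end{proof}

\subsection{Proof of Proposition \ref{prop:adm}}

We test the definition of $\Omega$ on smoothed occupation measures. The first lemma rests on the classical fact that a local time stopped at an independent exponential time is exponentially distributed, given that it is positive; see \cite[Chapter V]{bertoin}. We derive what is needed from Kac's moment formula.

\begin{lem}\label{lem:levy}
Let $X$ be a L\'evy process in $\RR^d$ with $\EE e^{\mathrm i\ip\xi{X_s}}=e^{-s\psi(\xi)}$, where $\psi$ is real and smooth and $\psi(\xi)\ge c_0|\xi|^2$ for some $c_0>0$. Then
\[
\rho_\psi(u)=\frac1\pi\int_0^\infty\frac{dy}{1+\psi(yu)}
\]
is admissible for every $p>0$.
\end{lem}

\begin{proof}
Let $\tau$ be an independent exponential time with mean $1$. The characteristic function of $X_\tau$ is $1/(1+\psi)$. It is smooth, so $X_\tau$ has moments of all orders. By Fourier inversion, $\ip u{X_\tau}$ has a continuous density $r_u$ with $r_u\le r_u(0)=\rho_\psi(u)$. The function $\rho_\psi$ is positive and continuous.

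For $0<\delta\le1$, let $\phi_\delta$ be a smooth radial probability density supported in the ball of radius $\delta$, and let $k_\delta=\calP_u\phi_\delta$. Define
\[
f_\delta(x)=\int_0^\tau\phi_\delta(x-X_s)\,ds.
\]
The path of $X$ is bounded on $[0,\tau]$. So, almost surely, $f_\delta$ is a non-zero, non-negative element of $C_c^\infty$, and
\begin{equation}\label{eq:test}
\int\big(\Omega(d,p)-|u_1|^\alpha\big)R_pf_\delta(u)\,d\sigma(u)\ge0.
\end{equation}

Put $Y=\calP_uf_\delta(t)=\int_0^\tau k_\delta(t-\ip u{X_s})\,ds$. In $Y^n$, order the $n$ times, and use $\Prob\{\tau>s\}=e^{-s}$ and the independence of increments. This gives Kac's formula
\[
\EE Y^n=n!\int_{\RR^n}r_u(t_1)\prod_{i=2}^nr_u(t_i-t_{i-1})\prod_{i=1}^nk_\delta(t-t_i)\,dt_1\cdots dt_n.
\]
It follows that $\EE Y=(r_u*k_\delta)(t)\le r_u(0)$, and that
\begin{equation}\label{eq:moments}
\EE Y^n\le n!\,r_u(0)^{n-1}\,\EE Y,\qquad
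\lim_{\delta\to0}\EE Y^n=n!\,r_u(t)\,r_u(0)^{n-1}.
\end{equation}
The limits are the moments of a variable that is exponential with mean $r_u(0)$ with probability $r_u(t)/r_u(0)$, and is zero otherwise. This law is determined by its moments, so $Y$ converges to it in distribution. Every power of $Y$ is uniformly integrable by \eqref{eq:moments}. Hence, for every real $p>0$,
\begin{equation}\label{eq:pmoment}
\lim_{\delta\to0}\EE Y^p=\Gamma(p+1)\,r_u(t)\,r_u(0)^{p-1}.
\end{equation}

We next integrate \eqref{eq:pmoment} in $t$. With $\vartheta=\min(p,1/2)$, we have $\EE Y^p\le C(\EE Y)^\vartheta\le C'$, uniformly in $u$, $t$ and $\delta$. This follows from Jensen's inequality if $p\le1$, and from $Y^p\le Y+Y^{\lceil p\rceil}$ and \eqref{eq:moments} if $p>1$. For a large fixed $n$, H\"older's inequality gives
\[
\int_{|t|>L}(\EE Y)^\vartheta\,dt\le\big(\EE(|X_\tau|+1)^n\big)^\vartheta\left(\int_{|t|>L}|t|^{-n\vartheta/(1-\vartheta)}\,dt\right)^{1-\vartheta}.
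\]
The right side is independent of $u$ and $\delta$, and tends to $0$ as $L\to\infty$. So $\EE R_pf_\delta(u)$ is uniformly bounded, and converges to $\Gamma(p+1)\rho_\psi(u)^{p-1}$ for each $u$. Take expectations in \eqref{eq:test} and let $\delta\to0$.
\end{proof}

We now give the process a different covariance at each of several widely separated scales.

\begin{lem}\label{lem:scales}
If $q_1,\dots,q_m$ are positive definite quadratic forms on $\RR^d$, then $\sum_jq_j(u)^{-1/2}$ is admissible for every $p>0$.
\end{lem}

\begin{proof}
For $\lambda>1$, let $\psi=\psi_1+\dots+\psi_m$, where
\[
\psi_k(\xi)=\lambda^{2k}\Big(1-e^{-\lambda^{2-4k}q_k(\xi)}\Big)\quad(k<m),\qquad
\psi_m(\xi)=\lambda^{2-2m}q_m(\xi).
\]
This is the exponent of a Brownian motion plus independent compound Poisson processes with Gaussian jumps, so Lemma \ref{lem:levy} applies. It suffices to prove that $\rho_\psi\to\frac12\sum_jq_j^{-1/2}$ uniformly as $\lambda\to\infty$.

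Set $\psi_0=1$. Split the integral defining $\rho_\psi$ into $m$ pieces at the points $\lambda^{2j-1}$, $1\le j<m$. On the $j$-th piece, substitute $y=\lambda^{2j-2}\zeta$. The new range is $1/\lambda<\zeta<\lambda$, except that it begins at $0$ if $j=1$ and ends at $\infty$ if $j=m$. The new integrand is $1/\sum_{k=0}^mb_k$, where $b_k=\lambda^{2-2j}\psi_k(yu)$. For fixed $\zeta>0$, and uniformly in $u$, the terms behave as follows.
\begin{itemize}
\item For $k<j-1$, $b_k\le\lambda^{-2}$. For $k>j$, $b_k\le\lambda^{-2}\zeta^2q_k(u)$.
\item If $j>1$, then $b_{j-1}=1-e^{-\lambda^2\zeta^2q_{j-1}(u)}\to1$, and $b_{j-1}\ge1-e^{-q_{j-1}(u)}$ throughout the range. If $j=1$, then $b_0=1$.
\item If $j<m$, then $b_j=\lambda^2(1-e^{-\zeta^2q_j(u)/\lambda^2})\to\zeta^2q_j(u)$, and by concavity $b_j\ge\zeta^2(1-e^{-q_j(u)})$ throughout the range. If $j=m$, then $b_j=\zeta^2q_j(u)$.
\end{itemize}
So the integrand is at most $C/(1+\zeta^2)$, and for each $\zeta$ it tends to $1/(1+\zeta^2q_j(u))$ uniformly in $u$. By dominated convergence, the $j$-th piece of $\rho_\psi$ tends uniformly to $\frac12q_j(u)^{-1/2}$.
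\end{proof}

The final step is the approximation of Goodey and Weil \cite{goodey}, carried out with a kernel that is also used in \cite{adamczak}. For $0<\delta<1$ and unit vectors $u$, let
\[
\rho_\delta(u)=\frac c{|u|}+\frac1{2\log(1/\delta)}\int\frac{G(z)\,dz}{\sqrt{\ip uz^2+\delta^2|u|^2}}
=c+\frac1{2\log(1/\delta)}\int\frac{\calP_uG(t)\,dt}{\sqrt{t^2+\delta^2}}.
\]
Riemann sums for the first expression converge uniformly in $u$ and have the form treated in Lemma \ref{lem:scales}. Hence $\rho_\delta$ is admissible.

The function $\calP_uG(t)$ is uniformly continuous in $(u,t)$ and vanishes for $|t|\ge L$, for some $L$. On $[-L,L]$, the kernels $(2\log(1/\delta))^{-1}(t^2+\delta^2)^{-1/2}$ form an approximate identity as $\delta\to0$. Therefore $\rho_\delta\to c+\calP_uG(0)$ uniformly, which proves Proposition \ref{prop:adm}. \qed

\section{Additional proof details}\label{sec:details}

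\subsection{A trigonometric inequality}

\begin{lem}\label{lem:trig}
Let $p\ge2$ be an integer, and let $w>0$, $a\in\RR$ and $b\ge0$. Then
\[
w^{p-1}\int_0^\pi\sin^{p-2}\theta\,\big((a-w)\sin\theta+b\cos\theta\big)_+\,d\theta\le\frac{\gamma_p^p}{p(p-1)}\,(a^2+b^2)^{p/2}.
\]
\end{lem}

\begin{proof}
By continuity, assume $b>0$. Write $(w-a,b)=wy\,(\cos\beta,\sin\beta)$, with $y>0$ and $0<\beta<\pi$. The left side divided by $(a^2+b^2)^{p/2}$ is
\[
F(y,\beta)=\frac{yJ(\beta)}{(1+y^2-2y\cos\beta)^{p/2}},\qquad
J(\beta)=\int_0^\beta\sin^{p-2}\theta\,\sin(\beta-\theta)\,d\theta.
\]
For fixed $\beta$, $F$ vanishes as $y\to0$ and as $y\to\infty$. Its maximum is at the unique positive root $y(\beta)$ of
\begin{equation}\label{eq:critical}
1+y^2-2y\cos\beta=py\,(y-\cos\beta).
\end{equation}
As $\beta\to\pi$, we have $y(\beta)\to1/(p-1)$ and
\[
F(y(\beta),\beta)\to\frac{(1-1/p)^pS_{p-1}}{p-1}=\frac{\gamma_p^p}{p(p-1)}.
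\]
So it is enough to show that $F(y(\beta),\beta)$ is non-decreasing. By \eqref{eq:critical}, its logarithmic derivative is $J'/J-H$, where $H=\sin\beta/(y(\beta)-\cos\beta)>0$. We must therefore prove that $W=J'-HJ\ge0$.

In terms of $H$, equation \eqref{eq:critical} reads $p\cot\beta=H-(p-1)/H$. Differentiating gives
\begin{equation}\label{eq:H}
-H'=\frac{(H^2+1)(H^2+(p-1)^2)}{p\,(H^2+p-1)}\ge\frac{H^2+1}p.
\end{equation}
From the definition of $J$, we have $J''+J=\sin^{p-2}\beta$ and $J'\cos\beta+J\sin\beta=\sin^{p-1}\beta/(p-1)$. Thus $J''=(p-1)J'\cot\beta+(p-2)J$. Substituting $J'=W+HJ$ and eliminating $\cot\beta$, we find
\[
W'=-\frac{H^2+(p-1)^2}{pH}\,W+\Big(-H'-\frac{H^2+1}p\Big)J.
\]
By \eqref{eq:H}, $W'>0$ wherever $W<0$. As $\beta\to0$, we have $H=O(1/\beta)$, $J=O(\beta^p)$ and $J'=O(\beta^{p-1})$, so $W\to0$. If $W$ were negative on a maximal open interval, it would tend to $0$ at the left endpoint and increase on the interval, which is impossible. Hence $W\ge0$.
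\end{proof}

\subsection{Estimates for the constants}

\begin{proof}[Proof of Lemma \ref{lem:constants}]
Let $k=\lceil p/2\rceil$, so that $2k-1\le p\le2k$. The upper bound on $\mu_{n,p}$ follows from
\[
\mu_{n,p}^{2k}\le\mu_{n,2k}^{2k}=\prod_{j=1}^k\frac{2j-1}{n+2j-2}\le\Big(\frac p{n+p-1}\Big)^k.
\]

For the lower bound, let $Z_n$ be a standard Gaussian vector in $\RR^n$, so that $\mu_{n,p}^p=\EE|N|^p/\EE|Z_n|^p$. We have $\EE|Z_n|^{2k}=\prod_{j=1}^k(n+2j-2)\le(n+p)^k$, and so $\EE|Z_n|^p\le(n+p)^{p/2}$. Also $\EE|N|^p\ge(p/e)^{p/2}$. This is true for $p=1,2$, and it passes from $p$ to $p+2$ because $\EE|N|^{p+2}=(p+1)\EE|N|^p$ and $\log(p+1)\ge\frac12\int_p^{p+2}\log x\,dx$.

Let $p\ge2$. The Wallis identity $S_{p-1}S_{p-2}=2\pi/(p-1)$ gives $S_{p-1}\le\sqrt{2\pi/(p-1)}$. Hence
\[
\gamma_p^p\le\sqrt{2\pi p}\,(1-1/p)^{p-1/2}\le\sqrt{2\pi p}\,/e.
\]
Using $\log x\le x/e$ with $x=2\pi p/e^2$, we get $\gamma_p\le\exp(\pi/e^3)<1.17$.

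Finally, $\mu_{n,p}$ decreases with $n$. So for $p<d$ we have $\kappa_{d,p}^p\le\mu_{2,p}^p=S_p/\pi$. If $p\ge2$, then $S_pS_{p-1}=2\pi/p$ gives $(\gamma_p\kappa_{d,p})^p\le2(1-1/p)^p<2/e$. If $p=1$, the bound is $2/\pi<2/e$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For uniform slicing and integers $p\le d$, we have improved the deformation bound of \cite{leeb} by a factor of the optimal order $\sqrt{p/d}$, and extended it to pointwise displacements. We have also computed the optimal local Lipschitz constant for all $d$ and all finite $p$, which shows that no such factor is available at any other exponent.

Two questions about constants remain open. First, for $3\le p\le d$, we have not determined whether $\gamma_p$ can be removed from \eqref{eq:main3}. Our proof allows the displacement to depend freely on the direction $\omega$ in \eqref{eq:ray}, although it takes at most $p$ values. Second, for signed functions, $p>1$ and deformations of arbitrary size, our results locate the best constant only within a factor of $2.34$.

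\end{document}
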